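# Consensus-Based Multi-Population Aggregative Games Without Feasibility, with Application to Overloaded Charging of Electric Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines what the consensus-based algorithm of Ghavami et al. does when the coupling constraint may be impossible to satisfy. We assume strongly convex costs, compact convex sets, a doubly stochastic and uniformly jointly connected network, and a small enough gain. Neither feasibility nor a constraint qualification is assumed. In an overloaded game the prices diverge, and their drift tells every coordinator the least possible violation. The strategies nevertheless converge, without averaging, to an explicit profile of least violation. This holds for all such games if and only if the step sizes vanish and are non-summable. With a constant step on a fixed or periodic directed network, the coordinators need not agree, but the strategies converge to a periodic sequence whose mean has exactly the least violation. For electric vehicle charging with a scalar design matrix, the limit minimizes both the peak and the total overload.

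## I. Introduction

Charging platforms that share a transmission line see only their own customers. None of them can check in advance whether the demand of all Electric Vehicles (EVs) fits within the line's capacity. Yet coordination matters most when the line is saturated or overloaded.

Aggregative games with coupling constraints are a standard model for such systems. Ghavami et al. [1] combine the incentive dynamics of [2] with the multi-population architecture of [3]. Each Population Coordinator (PC) posts a price to its own agents and averages its signal with those of its neighbors. The analysis assumes Slater's condition, as do related distributed methods [4]–[6]. A static solution concept for infeasible games is proposed in [7].

More is known in centralized optimization. The iterates of a non-expansive mapping drift along its minimal displacement vector [8]. Convergence to a solution of the closest feasible problem is proved in [9] for augmented Lagrangian methods on quadratic programs, and in [10] for Douglas–Rachford splitting under a solvability assumption on a shifted problem. The closest result is [11], which treats inexact augmented Lagrangian methods without a constraint qualification. It allows merely convex costs and infinite dimension, which we do not. However, it needs the errors, divided by the step sizes, to be summable. In a consensus scheme this ratio is typically of the order of the step size, and hence is not summable.

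In distributed economic dispatch, the authors of [12], [13] study a continuous-time scheme with one scalar constraint. They observe that balance does not require exact consensus, and that under a shortage the multipliers diverge at a rate that reveals it. With one resource, a shortage simply saturates every agent. With several time slots, many profiles can share the least violation, and it is not clear that diverging, disagreeing prices select any of them.

This paper asks whether the algorithm of [1] still selects a profile when it has no fixed point, and which one. Our contributions are as follows.

- Every PC can read the least violation from the drift of its own signal (Theorem 1).
- The strategies converge to an explicit least-violation profile, for all games in our class, exactly when the steps vanish and are non-summable (Theorem 2). The disagreement need not decay at any particular rate.
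- With a constant step and a periodic directed network, the strategies converge to a periodic sequence whose mean attains the least violation exactly (Theorem 3).
- For EV charging with a scalar design matrix, the limit minimizes peak and total overload simultaneously (Proposition 1).

We do not claim a convergence rate for the strategies.

*Notation:* $|\cdot|$ is the Euclidean norm, $|a|_K^2=a^TKa$, and $(a)_+=\max\{a,0\}$. Matrix norms are spectral norms. A bar over a signal denotes its mean over the PCs.

## II. Multi-Population Aggregative Game with Possibly Infeasible Coupling Constraints

### A. Game Setup

Agent $i\in\mathcal N_l$ of population $l\in\{1,\dots,L\}$ chooses $x_{l,i}$ in a nonempty compact convex set $\mathcal X_{l,i}\subset\mathbb R^n$. Let $\mathcal X$ be the product of these finitely many sets. Given weights $\delta_{l,i}>0$ with $\sum_i\delta_{l,i}=1$, the local and global aggregates are
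$$a_l=\sum_i\delta_{l,i}x_{l,i},\qquad \sigma(x)=\frac1L\sum_la_l .$$
Under a control vector $\lambda\in\mathbb R^n$, the agent's cost is
$$J_{l,i}(x_{l,i},\sigma,\lambda)=f_{l,i}(x_{l,i})+(C\sigma+K\lambda)^Tx_{l,i},$$
where $f_{l,i}$ is continuous and $m$-strongly convex, $m>0$. As in [1], the matrices $C$ and $K$ are symmetric, with $K\succ0$ and $D:=C+K\succ0$.

The coupling constraint is $\sigma(x)\in\mathcal C$, where $\mathcal C$ is nonempty, compact and convex. We assume no relation between $\mathcal C$ and $\sigma(\mathcal X)$. Let $R$ bound the norms of all points of $\mathcal C$ and of the sets $\mathcal X_{l,i}$.

**Definition 1.** The *least violation* $r$ is the element of smallest $K$-norm in $\sigma(\mathcal X)-\mathcal C$. The *rationing profile* $x^\circ$ is the unique minimizer of
$$\frac1L\sum_{l,i}\delta_{l,i}f_{l,i}(x_{l,i})+\frac12|\sigma(x)|_D^2+\frac12|\sigma(x)-r|^2$$
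over all $x\in\mathcal X$ with $\sigma(x)\in\mathcal C+r$. We write $\sigma^\circ=\sigma(x^\circ)$.

The profiles with $\sigma(x)\in\mathcal C+r$ are exactly those whose aggregate is closest to $\mathcal C$ in the $K$-norm. The game is feasible if and only if $r=0$. Appendix II shows that $x^\circ$ is the equilibrium profile sought in [1] whenever the fixed point used there exists. It also shows that $x^\circ$ is always an $\epsilon$-Nash profile for the constraint $\mathcal C+r$.

### B. Consensus-Based Iteration

Fix a gain $\eta>0$. The local mapping $\mathcal T_l$ of [1] sends $(\sigma,\lambda)$ to the solution $(\sigma^+,\lambda^+)$ of
$$(1+\eta)\sigma^+=\sigma+\eta a_l,\qquad \lambda^++\eta\sigma^+=\lambda+\eta(2a_l-z_l),$$
where $a_l$ and $z_l$ are computed as below. We use the coordinates $y=(\sigma,\mu)$ with $\mu=\lambda-\sigma$.

> **Algorithm 1** (from [1]). Start from $\sigma_l^0\in\mathcal C$ and $\mu_l^0\in\mathbb R^n$. At iteration $k\ge0$:
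>
> 1. PC $l$ posts $v_l^k=C\sigma_l^k+K\lambda_l^k=D\sigma_l^k+K\mu_l^k$ and computes $z_l^k=\arg\min_{z\in\mathcal C}\frac12|z|^2-z^TK\mu_l^k$.
> 2. Its agents reply with $x_{l,i}^k=\arg\min_{x\in\mathcal X_{l,i}}f_{l,i}(x)+x^Tv_l^k$.
> 3. With $\mathcal T_l(y_l^k)=\big(\frac{\sigma_l^k+\eta a_l^k}{1+\eta},\ \mu_l^k+\eta(a_l^k-z_l^k)\big)$, it sets
> $$y_l^{k+1}=(1-\alpha_k)\sum_{l'}w^k_{l,l'}y_{l'}^k+\alpha_k\mathcal T_l(y_l^k).$$

**Remark 1.** Replacing $\mathcal C$ by $\mathcal C+r$ need not give $\mathcal T=\frac1L\sum_l\mathcal T_l$ a fixed point, so our question does not reduce to the solvable case. Take one agent on the unit disc, with $f(x)=\frac12|x-(1,0)|^2$, $C=0$, $K=I$ and $\mathcal C=[-1,1]\times[2,3]$. Then $r=(0,-1)$. After the shift, a fixed point would have $\sigma=x=z=(0,1)$. Step 1 then forces the first coordinates of $\mu$ and $v$ to be $0$, while step 2 forces that of $v$ to be $1$.

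We next write the algorithm in compact form. For stacked signals $Y=(y_1,\dots,y_L)$, define
$$\langle Y,Y'\rangle=\frac1{\eta L}\sum_l\big((1+\eta)\sigma_l^TD\sigma_l'+\mu_l^TK\mu_l'\big),$$
with norm $\|\cdot\|$. We identify $y\in\mathbb R^{2n}$ with $(y,\dots,y)$. Then $Y\mapsto\bar y$ is an orthogonal projection, and the disagreement is $\Delta_k=\|Y^k-\bar y^k\|$.

Let $\mathcal U=\mathcal X\times\mathcal C^L$. For $u=(x,z_1,\dots,z_L)$, put
$$[u]^2=\frac1L\sum_l\Big(m\sum_i\delta_{l,i}|x_{l,i}|^2+|z_l|^2\Big),\qquad F(u)=\frac1L\sum_l\Big(\sum_i\delta_{l,i}f_{l,i}(x_{l,i})+\frac12|z_l|^2\Big),$$
and define the linear mappings
$$(BY)_l=\Big(\frac{\sigma_l}{1+\eta},\mu_l\Big),\qquad (Eu)_l=\Big(\frac{\eta a_l}{1+\eta},\eta(a_l-z_l)\Big),\qquad e(u)=\frac1L\sum_l(a_l-z_l).$$
Since $\langle Y,Eu\rangle=\frac1L\sum_l(v_l^Ta_l-\mu_l^TKz_l)$, steps 1 and 2 compute the minimizer $u(Y)$ of $F+\langle Y,E\,\cdot\rangle$ over $\mathcal U$. The function $F$ is $1$-strongly convex in the norm $[\cdot]$, so
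$$F(u(Y))+\langle Y,Eu(Y)\rangle+\tfrac12[u-u(Y)]^2\le F(u)+\langle Y,Eu\rangle\qquad\forall u\in\mathcal U.\tag{1}$$
Adding two instances of (1) gives
$$[u(Y)-u(Y')]^2\le-\langle Y-Y',E(u(Y)-u(Y'))\rangle.\tag{2}$$
With $u^k=u(Y^k)$ and $W^k=(w^k_{l,l'})$ acting blockwise, step 3 reads
$$Y^{k+1}=(1-\alpha_k)W^kY^k+\alpha_k(BY^k+Eu^k).\tag{3}$$

Because $e(\mathcal U)=\sigma(\mathcal X)-\mathcal C$, the projection inequality gives
$$r^TK(e(u)-r)\ge0\qquad\forall u\in\mathcal U.\tag{4}$$
Let $u^\circ=(x^\circ,\sigma^\circ-r,\dots,\sigma^\circ-r)$. By Jensen's inequality in the $z_l$, it is the minimizer of $F(u)+\frac12|\sigma(x)|_D^2$ over $\{u\in\mathcal U:e(u)=r\}$. The corresponding optimality condition is
$$F(u^\circ)-F(u)+(\sigma^\circ)^TD(\sigma^\circ-\sigma(x))\le0\qquad\text{for all }u\in\mathcal U\text{ with }e(u)=r.\tag{5}$$

**Lemma 1.** Let $\theta=\eta(\|C+2K\|/m+\|K\|)$. For every $Y$, every $u$ (not necessarily in $\mathcal U$), every doubly stochastic $W$ and every $\alpha\in[0,1]$,
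$$|\langle Y,Eu\rangle|\le\tfrac12\langle Y,BY\rangle+\tfrac\theta2[u]^2,\tag{6}$$
$$\|(1-\alpha)WY+\alpha(BY+Eu)\|^2\le\|Y\|^2+2\alpha\langle Y,Eu\rangle+\alpha\theta[u]^2.\tag{7}$$

*Proof:* The operator $B$ is self-adjoint, with $0\prec B\preceq I$. We have $(|a_l|_D^2+|a_l-z_l|_K^2)^{1/2}\le|a_l|_{D+K}+|z_l|_K$ and $|a_l|^2\le\sum_i\delta_{l,i}|x_{l,i}|^2$. The Cauchy–Schwarz inequality therefore gives
$$\langle Eu,B^{-1}Eu\rangle=\frac\eta L\sum_l\big(|a_l|_D^2+|a_l-z_l|_K^2\big)\le\theta[u]^2 .$$
Young's inequality yields (6). Moreover,
$$\|BY+Eu\|^2\le\langle BY+Eu,B^{-1}(BY+Eu)\rangle\le\|Y\|^2+2\langle Y,Eu\rangle+\theta[u]^2.$$
Together with $\|WY\|\le\|Y\|$ and the convexity of $\|\cdot\|^2$, this gives (7). ∎

## III. Convergence Analysis

We first describe the signals and then turn to the strategies.

**Assumption 1.** $0<\alpha_k\le\alpha_{\max}<1$ and $\sum_k\alpha_k=\infty$.

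**Assumption 2.** Each $W^k$ is doubly stochastic. Its diagonal entries and all its nonzero entries are at least some $\nu>0$. For some $\bar k$, the union of the graphs of any $\bar k$ consecutive matrices is strongly connected.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $S_k=\eta\sum_{j<k}\alpha_j$. There is a constant $c$, independent of the initial state and depending on the steps only through $\alpha_{\max}$, such that
$$\limsup_k\Delta_k\le c\limsup_k\alpha_k .$$
Furthermore, $\lambda_l^k=S_kr+O(\sqrt{S_k})$ for every $l$.

*Proof:* Each $\sigma_l^{k+1}$ is a convex combination of $a_l^k$ and the $\sigma_{l'}^k$, so $|\sigma_l^k|\le R$ for all $k$. With $\tilde W^k=(1-\alpha_k)W^k+\alpha_kI$, equation (3) becomes
$$Y^{k+1}=\tilde W^kY^k+\alpha_k\big((B-I)Y^k+Eu^k\big).$$
The last bracket is uniformly bounded, because $(B-I)Y$ does not involve the $\mu_l$. The matrices $\tilde W^k$ satisfy Assumption 2 with $(1-\alpha_{\max})\nu$ in place of $\nu$. For such matrices, [17, Lemma 3.2] provides $c_1>0$ and $\zeta\in(0,1)$ with
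$$\big|(\tilde W^k\cdots\tilde W^j)_{l,l'}-1/L\big|\le c_1\zeta^{k-j}.\tag{8}$$
Hence $\Delta_k\le c_2(\zeta^k\|Y^0\|+\sum_{j<k}\zeta^{k-j}\alpha_j)$, which proves the first claim.

It follows that $Y^k-(0,\bar\mu^k)$ is bounded. Since $F$ is bounded on $\mathcal U$, taking $u=u^\circ$ in (1) gives $(\bar\mu^k)^TK(e(u^k)-r)\le c_3$. By (4), the same bound holds with $\omega_k=\bar\mu^k-S_kr$ in place of $\bar\mu^k$. Averaging (3) gives $\omega_{k+1}=\omega_k+\eta\alpha_k(e(u^k)-r)$. Therefore $|\omega_{k+1}|_K^2\le|\omega_k|_K^2+c_4\alpha_k$, and $\omega_k=O(\sqrt{S_k})$. Finally, $\lambda_l^k-\bar\mu^k$ is bounded. ∎

**Remark 2.** The signals are thus unbounded whenever $r\ne0$. The boundedness argument in [1, proof of Theorem 1] does not use feasibility. It treats $B$ as a contraction, whereas $B$ has the eigenvalue $1$. The proof above obtains consensus without bounded signals.

Without a fixed point, the usual distance-to-solution argument is unavailable. The next lemma, proved in Appendix I, takes its place.

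**Lemma 2.** Let $\mathbb E$ be a Euclidean space of dimension $q$, let $\rho\in\mathbb E$, and let $g:\mathbb E\to\mathbb R$ satisfy
$$\inf g=0,\qquad g(\pi+t\rho)\le g(\pi)\quad\forall\pi\in\mathbb E,\ t\ge0.\tag{9}$$
Let $\pi_{k+1}=\pi_k+\gamma_k(\rho+s_k)$, where $\gamma_k>0$ and $\sum_k\gamma_k=\infty$. Suppose that for some $\kappa\in(0,1]$ and some bounded sequence $\epsilon_k\ge0$,
$$\langle s_k,\pi_k-\pi\rangle+\frac{\gamma_k}2\|s_k\|^2\le g(\pi)-\kappa g(\pi_{k+1})+\epsilon_k\qquad\forall k,\ \forall\pi\in\mathbb E.\tag{10}$$
Then $\limsup_kg(\pi_k)\le c(q,\kappa)\limsup_k\epsilon_k$, where $c(q,\kappa)<\infty$ and $c(q,1)=2q+3$.

The idea that the dimension limits the error of a last iterate is due to Beretta et al. [14], who prove such a bound for the subgradient method. Lemma 2 allows a drift $\rho$, an unattained infimum and any $\kappa>0$. The first two features handle overload. The third handles directed networks at a constant step.

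**Assumption 3.** The gain $\eta$ is small enough that $\theta<1$.

**Theorem 2.** Under Assumptions 1–3,
$$\limsup_k\,[u^k-u^\circ]\le\big(1+\sqrt{4n+3}\big)\limsup_k\Delta_k .$$
In particular, if $\alpha_k\to0$, then $x^k\to x^\circ$ from every initial state.

Conversely, there are a game, a gain and a network satisfying Assumptions 2 and 3 with the following property. If steps $\alpha_k\in(0,1)$ give $x^k\to x^\circ$ from every initial state, then $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

*Proof:* Let $y^\circ=(\sigma^\circ,0)$ and define
$$G(Y)=\max_{u\in\mathcal U}\big\{F(u^\circ)-F(u)+\langle Y,E(u^\circ-u)\rangle\big\}+\tfrac12\langle Y-y^\circ,(I-B)(Y-y^\circ)\rangle,$$
$$G'(Y)=E(u^\circ-u(Y))+(I-B)(Y-y^\circ).$$
For all $Y$ and $H$,
$$0\le G(Y+H)-G(Y)-\langle G'(Y),H\rangle\le\tfrac12\|H\|^2.\tag{11}$$
Indeed, the quadratic term contributes $\frac12\langle H,(I-B)H\rangle$ to the middle expression. The maximum contributes at least $0$, as the choice $u=u(Y)$ shows. By (1) and (6), it contributes at most
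$$\max_u\big\{\langle H,E(u(Y)-u)\rangle-\tfrac12[u-u(Y)]^2\big\}\le\tfrac12\langle H,BH\rangle.$$

Let $g$ be the restriction of $G$ to consensus signals:
$$g(\sigma,\mu)=\max_{u\in\mathcal U}\big\{F(u^\circ)-F(u)+\sigma^TD(\sigma^\circ-\sigma(x))+\mu^TK(r-e(u))\big\}+\tfrac12|\sigma-\sigma^\circ|_D^2.$$
By (1), $g(y)\ge\frac12[u(y)-u^\circ]^2$. The maximand is continuous and concave in $u$ and affine in $\mu$, and $\mathcal U$ is compact and convex. The minimax theorem [18] therefore allows $\inf_\mu$ and $\max_u$ to be exchanged, and (5) gives $\inf_\mu g(\sigma^\circ,\mu)=0$. By (4), $g$ is non-increasing along $\rho=(0,\eta r)$. Thus (9) holds.

The mean of $Eu^\circ-(I-B)y^\circ$ is $\rho$. Averaging (3) therefore gives
$$\bar y^{k+1}=\bar y^k+\alpha_k(\rho+s_k),$$
where $-s_k$ is the mean of $G'(Y^k)$. As in [19], we treat the disagreement as a second-order error. Put $y'=\bar y^k+\alpha_ks_k$, so that $g(\bar y^{k+1})\le g(y')$ and $\|y'-Y^k\|^2=\alpha_k^2\|s_k\|^2+\Delta_k^2$. Apply (11) at $Y^k$, using the upper bound at $y'$ and the lower bound at an arbitrary consensus signal $y$. This yields
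$$\begin{aligned}g(\bar y^{k+1})-g(y)&\le-\langle s_k,y'-y\rangle+\tfrac12\alpha_k^2\|s_k\|^2+\tfrac12\Delta_k^2\\&\le-\langle s_k,\bar y^k-y\rangle-\tfrac12\alpha_k\|s_k\|^2+\tfrac12\Delta_k^2.\end{aligned}$$
This is (10) with $q=2n$, $\kappa=1$ and $\epsilon_k=\Delta_k^2/2$. Hence
$$\limsup_k2g(\bar y^k)\le(4n+3)\limsup_k\Delta_k^2.\tag{12}$$
By (2) and (6), $[u(Y)-u(Y')]\le\|Y-Y'\|$. Thus $[u^k-u^\circ]\le\Delta_k+\sqrt{2g(\bar y^k)}$, which proves the bound. Theorem 1 then gives convergence when $\alpha_k\to0$.

For the converse, take $n=1$, $L=2$, one agent per population, and
$$\mathcal X_1=[1,3],\quad\mathcal X_2=[-3,-1],\quad f_1(x)=\tfrac12(x-2)^2,\quad f_2(x)=\tfrac12(x+2)^2.$$
Let $\mathcal C=\{0\}$, $C=0$, $K=1$, $\eta=1/4$ and $w^k_{l,l'}=1/2$. Then $x^\circ=(2,-2)$, and $x^k\to x^\circ$ forces $v_1^k,v_2^k\to0$. Writing a tilde for the difference between populations 1 and 2, we have
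$$\tilde\sigma^{k+1}=\alpha_k\frac{\tilde\sigma^k+\eta\tilde a^k}{1+\eta},\qquad\tilde\mu^{k+1}=\alpha_k(\tilde\mu^k+\eta\tilde a^k),\qquad\tilde a^k\ge2.$$
Starting from $Y^0=0$, induction gives $\tilde\sigma^k,\tilde\mu^k\ge0$ and $\tilde v^{k+1}\ge2\eta\alpha_k$. So $\alpha_k\to0$ is necessary. Also, $|\bar\mu^k-\bar\mu^0|\le S_k$ and $|\bar\sigma^k|\le3$. If the steps are summable, a large $\bar\mu^0$ therefore keeps $\bar v^k$ away from zero. ∎

At a constant step, the PCs in this example disagree forever. The next theorem shows that on a periodic network, such disagreement causes no additional violation of the coupling constraint on average over a period.

**Theorem 3.** Let Assumptions 1–3 hold with $\alpha_k\equiv\alpha$ and $W^{k+p}=W^k$. There is a $p$-periodic sequence $\hat x^k\in\mathcal X$, independent of the initial state, such that
$$x^k-\hat x^k\to0,\qquad\frac1p\sum_{\tau=0}^{p-1}\sigma(\hat x^\tau)\in\mathcal C+r,\qquad\lambda_l^{k+p}-\lambda_l^k\to\alpha\eta p\,r\quad\forall l.$$
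In particular, on a fixed network the strategies converge, and the limit satisfies the coupling constraint exactly whenever the game is feasible.

*Proof:* *Step 1: the linear part.* Write (3) as $Y^{k+1}=\Phi_kY^k+\alpha Eu^k$, where $\Phi_k=(1-\alpha)W^k+\alpha B$. Let $\mathcal H$ be the space of consensus signals of the form $(0,\mu)$. Each $\Phi_k$ fixes $\mathcal H$ pointwise and preserves $\mathcal H^\perp=\{Y:\bar\mu=0\}$. On the $\sigma$-components its norm is at most $1-\alpha\eta/(1+\eta)$, and on the $\mu$-components it acts as $\tilde W^k$. By (8), the product $\Phi=\Phi_{p-1}\cdots\Phi_0$ has spectral radius less than $1$ on $\mathcal H^\perp$.

Apply (7) to $Y^{k+p}-Y^k$ and $u^{k+p}-u^k$, and use (2):
$$\|Y^{k+p+1}-Y^{k+1}\|^2\le\|Y^{k+p}-Y^k\|^2-\alpha[u^{k+p}-u^k]^2.$$
Hence $u^{k+p}-u^k\to0$. Let $\xi^k$ be the component of $Y^k$ in $\mathcal H^\perp$. Then $\xi^{k+p}-\xi^k$ solves an exponentially stable linear recursion with vanishing input, so it tends to zero.

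*Step 2: the candidate limit.* For a block $\mathbf u=(u_0,\dots,u_{p-1})$, let $F(\mathbf u)$, $[\mathbf u]^2$ and $e(\mathbf u)$ denote the averages of these quantities over the block. Since $I-\Phi$ is invertible on $\mathcal H^\perp$, the system
$$Z_{\tau+1}=\Phi_\tau Z_\tau+\alpha Eu_\tau\quad(0\le\tau<p),\qquad Z_0\in\mathcal H^\perp,\qquad Z_p-Z_0\in\mathcal H$$
has a unique solution $Z_\tau(\mathbf u)$, which is linear in $\mathbf u$. Put $\gamma=\alpha\eta p$. Then $Z_p-Z_0=(0,\gamma e(\mathbf u))$, and orthogonality gives $\|Z_p\|^2-\|Z_0\|^2=\alpha p\gamma|e(\mathbf u)|_K^2$. Define the bilinear form
$$b(\mathbf u,\mathbf u')=\frac1p\sum_{\tau=0}^{p-1}\langle Z_\tau(\mathbf u),Eu'_\tau\rangle,$$
which need not be symmetric. Summing (7) over the block gives, for every $\mathbf u$,
$$b(\mathbf u,\mathbf u)\ge\tfrac\gamma2|e(\mathbf u)|_K^2-\tfrac\theta2[\mathbf u]^2.\tag{13}$$

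The set $\mathcal V=\{\mathbf u\in\mathcal U^p:e(\mathbf u)=r\}$ is nonempty, compact and convex. By strong convexity, $\mathbf u\mapsto\arg\min_{\mathcal V}\{F+b(\mathbf u,\cdot)\}$ is continuous. Brouwer's theorem gives a fixed point $\mathbf u^*\in\mathcal V$, chosen without reference to $Y^0$. Define
$$\phi(\pi,\mathbf u)=F(\mathbf u^*)-F(\mathbf u)+b(\mathbf u^*,\mathbf u^*-\mathbf u)+\pi^TK(r-e(\mathbf u)),\qquad g(\pi)=\max_{\mathbf u\in\mathcal U^p}\phi(\pi,\mathbf u).$$
By the minimax theorem, $\inf g=\max_{\mathcal V}\phi(0,\cdot)=0$. Together with (4), this shows that $g$ satisfies (9) on $(\mathbb R^n,|\cdot|_K)$ with $\rho=r$.

*Step 3: approximate optimality.* Let
$$\mathbf u_j=(u^{jp},\dots,u^{jp+p-1}),\qquad\mathbf d_j=\mathbf u_j-\mathbf u^*,\qquad s_j=e(\mathbf d_j),\qquad\pi_j=\bar\mu^{jp}.$$
Then $\pi_{j+1}=\pi_j+\gamma(r+s_j)$. The remainders $H_\tau=Y^{jp+\tau}-(0,\pi_j)-Z_\tau(\mathbf u_j)$ satisfy
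$$H_{\tau+1}=\Phi_\tau H_\tau,\qquad H_0\in\mathcal H^\perp,\qquad(\Phi-I)H_0=\xi^{jp+p}-\xi^{jp}.$$
By Step 1, they tend to zero as $j\to\infty$. Averaging (1) over the period and using the compactness of $\mathcal U$, we find $\epsilon_j\ge0$ with $\epsilon_j\to0$ such that, for all $\mathbf u\in\mathcal U^p$,
$$\phi(\pi_j,\mathbf u)\le\phi(\pi_j,\mathbf u_j)+b(\mathbf d_j,\mathbf u-\mathbf u_j)-\tfrac12[\mathbf u-\mathbf u_j]^2+\epsilon_j.\tag{14}$$
Put $Q_j=\phi(\pi_j,\mathbf u_j)-\frac\gamma2|s_j|_K^2+\epsilon_j$. Since $\phi(\pi_j,\mathbf u^*)=0$, taking $\mathbf u=\mathbf u^*$ in (14) and using (13) gives
$$\tfrac{1-\theta}2[\mathbf d_j]^2\le Q_j\le g(\pi_j)+\epsilon_j.\tag{15}$$

*Step 4: application of Lemma 2.* Let $\Lambda$ be the norm, with respect to $[\cdot]$, of the bilinear form $b(\mathbf u,\mathbf u')-\gamma e(\mathbf u)^TKe(\mathbf u')$. By (14),
$$\begin{aligned}\phi(\pi_j+\gamma s_j,\mathbf u)&=\phi(\pi_j,\mathbf u)-\gamma|s_j|_K^2-\gamma s_j^TKe(\mathbf u-\mathbf u_j)\\&\le Q_j+\Lambda[\mathbf d_j][\mathbf u-\mathbf u_j]-\tfrac12[\mathbf u-\mathbf u_j]^2.\end{aligned}$$
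Maximizing over $\mathbf u$ and using (9) and (15), we obtain
$$g(\pi_{j+1})\le Q_j+\tfrac12\Lambda^2[\mathbf d_j]^2\le Q_j/\kappa,\qquad\kappa:=\Big(1+\frac{\Lambda^2}{1-\theta}\Big)^{-1}.$$
For every $\pi$, we also have $g(\pi)\ge\phi(\pi,\mathbf u_j)=\phi(\pi_j,\mathbf u_j)+s_j^TK(\pi_j-\pi)$. Therefore
$$s_j^TK(\pi_j-\pi)+\tfrac\gamma2|s_j|_K^2\le g(\pi)-Q_j+\epsilon_j\le g(\pi)-\kappa g(\pi_{j+1})+\epsilon_j.$$
Lemma 2 gives $g(\pi_j)\to0$, and (15) gives $\mathbf u_j\to\mathbf u^*$.

Let $\hat x^k$ be the periodic extension of the $x$-components of $\mathbf u^*$. The first two claims follow from $\mathbf u_j\to\mathbf u^*$, $e(\mathbf u^*)=r$ and the convexity of $\mathcal C$. The third follows from $\bar\mu^{k+p}-\bar\mu^k\to\gamma r$ and $\xi^{k+p}-\xi^k\to0$. ∎

**Remark 3.** By Theorems 1 and 2, each $\hat x^k$ lies within $O(\alpha)$ of $x^\circ$. A constant step can thus change the selected profile by $O(\alpha)$, while the violation of the mean aggregate remains exactly $r$.

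## IV. Charging Control of EVs on an Overloaded Line

We use the charging model of [1], with time-dependent bounds so that plug-in windows are allowed. The costs $f_{l,i}$ are strongly convex quadratics, and
$$\mathcal X_{l,i}=\Big\{x:\ \underline x_{l,i}^t\le x^t\le\overline x_{l,i}^t,\ \sum_tx^t=\beta_{l,i}\Big\},\qquad\mathcal C=\prod_{t=1}^n[0,\overline s^t],$$
where $\underline x_{l,i}^t\ge0$. We take $K$ to be a positive multiple of $I$.

The overload in slot $t$ is $o^t(x)=(\sigma^t(x)-\overline s^t)_+$. The vector $o(x)$ is the difference between $\sigma(x)$ and its projection onto $\mathcal C$. Hence $o(x)=r$ whenever $\sigma(x)\in\mathcal C+r$. This applies to $x^\circ$ and to the period mean of $\hat x^k$. For $\vartheta\ge0$, call $\mathcal I_\vartheta=\{t:r^t>\vartheta\}$ a *bottleneck set*.

**Proposition 1.** (i) For every $x\in\mathcal X$ and $\vartheta\ge0$,
$$\sum_t(r^t-\vartheta)_+\le\sum_t(o^t(x)-\vartheta)_+ .$$
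In particular, $r$ has the smallest possible total overload and the smallest possible peak overload.

(ii) Under Assumptions 1 and 2, for all large $k$, every EV places in every bottleneck set the least energy that its own constraints permit.

Part (i) is a form of the lexicographic optimality of minimum-norm bases [20]. We include a direct proof.

*Proof:* Suppose a schedule in $\mathcal X_{l,i}$ does not minimize the energy placed in $\mathcal I_\vartheta$. Comparison with a minimizer shows that it is above its lower bound in some slot $t\in\mathcal I_\vartheta$, and below its upper bound in some slot $t'\notin\mathcal I_\vartheta$. A small transfer from $t$ to $t'$ is then feasible, and $r^t>r^{t'}$.

By (4), each $x_{l,i}^\circ$ minimizes $r^Tx$ over $\mathcal X_{l,i}$, so it admits no such transfer. Consequently,
$$\sum_t(o^t(x)-\vartheta)_+\ge\sum_{t\in\mathcal I_\vartheta}(\sigma^t(x)-\overline s^t-\vartheta)\ge\sum_{t\in\mathcal I_\vartheta}(\sigma^t(x^\circ)-\overline s^t-\vartheta)=\sum_t(r^t-\vartheta)_+ .$$
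The choices $\vartheta=0$ and $\vartheta=\max_to^t(x)$ complete (i).

For (ii), Theorem 1 shows that the price difference between $t$ and $t'$ tends to infinity whenever $r^t>r^{t'}$. Since $\nabla f_{l,i}$ is bounded on $\mathcal X_{l,i}$, such a transfer lowers the cost for all large $k$. Hence the best responses admit none. ∎

As an example, take the data of [1]: $n=14$, $L=10$, $m=0.008$, $C=0.038I$, $K=0.08I$, and charging rates in $[0,0.25]$. The capacity is $0.04$ in slots 1–3 and 11–14, and $0.1$ elsewhere. Assumption 3 holds for $\eta\le0.04$.

Suppose the EVs of two populations each need $0.66$ units and leave after slot 3. The others are always available, with demands in $[0.6,1]$ and mean $0.8$. Aggregate demand is $0.772$, well below the total capacity $0.98$. However, slots 1–3 must carry at least $0.132$ against a capacity of $0.12$.

The early EVs can charge evenly, and the others fit into slots 4–14 by charging in proportion to capacity. Thus $r=0.004\,(1,1,1,0,\dots,0)$. Every PC recovers this vector as $\lim_k\lambda_l^k/S_k$, including the eight that serve no early EV. After finitely many iterations, those eight populations draw nothing in slots 1–3.

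## Appendix I. Proof of Lemma 2

We compare each iterate with earlier ones, as is usual in last-iterate analysis [14], [15]. The argument for general $\kappa$ is in the spirit of the theory of self-contracted curves [16].

Put $t_k=\sum_{j<k}\gamma_j$, $\omega_k=\pi_k-t_k\rho$ and $g_k=g(\pi_k)$, so that $\omega_{k+1}=\omega_k+\gamma_ks_k$. For any $\omega\in\mathbb E$, taking $\pi=\omega+t_k\rho$ in (10) gives
$$\|\omega_{k+1}-\omega\|^2-\|\omega_k-\omega\|^2\le2\gamma_k\big(g(\omega+t_k\rho)-\kappa g_{k+1}+\epsilon_k\big).\tag{16}$$
By (9), $g(\omega+t_k\rho)\le g(\omega)$, and $g(\omega_j+t_k\rho)\le g_j$ for $j\le k$.

Fix $\epsilon>\limsup_k\epsilon_k$, and choose $\omega$ with $g(\omega)+\limsup_k\epsilon_k<\epsilon$. If $\kappa g_k>\epsilon$ held for all large $k$, summing (16) would make $\|\omega_k-\omega\|^2$ negative. Hence there is $k_0$ with $\kappa g_{k_0}\le\epsilon$ and $\epsilon_k\le\epsilon$ for all $k\ge k_0$.

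Define the levels $h_0=\epsilon/\kappa$ and $h_j=(h_{j-1}+2\epsilon)/\kappa$. We show that $g_T\le h_M$ for all $T>k_0$, for an integer $M$ chosen below in terms of $q$. Since $h_M/\epsilon$ depends only on $M$ and $\kappa$, this proves the lemma.

Suppose that $g_T>h_M$. For $0\le j\le M$, let $\tau_j$ be the last index $k\in[k_0,T]$ with $g_k\le h_j$, and put $b_j=\omega_{\tau_j}-\omega_T$. Then $\tau_0\le\dots\le\tau_M<T$. For $i\le j$ and $\tau_j\le k<T$ we have $g_{k+1}>h_j$, so (16) gives
$$\|\omega_{k+1}-\omega_{\tau_i}\|^2-\|\omega_k-\omega_{\tau_i}\|^2<2\gamma_k(h_i-\kappa h_j+\epsilon).\tag{17}$$
When $i<j$, the right side is at most $-2\gamma_k\epsilon$.

*The case $\kappa=1$.* Take $M=q+1$, so that $h_M=(2q+3)\epsilon$. When $i=j$, the right side of (17) equals $2\gamma_k\epsilon$. For $i<j$, add (17) for the pairs $(i,j)$ and $(j,j)$, and sum over $\tau_j\le k<T$. This gives
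$$2\langle b_i,b_j\rangle=\|b_i\|^2-\|b_i-b_j\|^2+\|b_j\|^2<0.$$
We have found $q+2$ vectors with pairwise negative inner products. In dimension $q$ there are at most $q+1$, a contradiction.

*General $\kappa$.* Cover the unit sphere by $n_q$ sets of angular diameter at most $\pi/6$, and take $M=3n_q+1$. By (17), for $i<j$ the distance from $\omega_k$ to $\omega_{\tau_i}$ strictly decreases on $[\tau_j,T]$. Hence, for $i<j\le j'$,
$$\|b_i\|<\|b_i-b_j\|,\qquad\|b_i-b_{j'}\|\le\|b_i-b_j\|.\tag{18}$$
The first inequality says that $2\langle b_i,b_j\rangle<\|b_j\|^2$. In particular, $b_1,\dots,b_M$ are nonzero.

Four of these vectors have directions in the same covering set. Call them $d_1,\dots,d_4$, in order of index. Then $\|d_{i+1}\|>\sqrt3\,\|d_i\|$, so $\|d_4\|>3\|d_2\|$. But the second inequality in (18) gives
$$\|d_4\|\le\|d_1\|+\|d_1-d_2\|\le2\|d_1\|+\|d_2\|\le3\|d_2\|,$$
a contradiction. ∎

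## Appendix II. The Rationing Profile as an $\epsilon$-Nash Equilibrium

Following [1], call $(x,\lambda)$ an $\epsilon$-Nash equilibrium for a constraint set if $\sigma(x)$ lies in that set and no agent can lower its cost by more than $\epsilon$ by deviating within $\mathcal X_{l,i}$. Here $\lambda$ is held fixed, and the agent's own effect on $\sigma$ is included.

**Proposition 2.** (i) If $\mathcal T$ has a fixed point, then $r=0$ and the best responses to that point form $x^\circ$.

(ii) Let Assumptions 1–3 hold with $\alpha_k\to0$, and let $\epsilon>2R^2\|C\|\max_{l,i}\delta_{l,i}/L$. For all large $k$, the pair $(x^\circ,\bar\lambda^k)$ is an $\epsilon$-Nash equilibrium for the constraint $\mathcal C+r$.

*Proof:* (i) At a fixed point $y=(\sigma,\mu)$, the profile $u(y)$ has aggregate $\sigma$ and satisfies $e(u(y))=0$. Thus $r=0$. Restricted to $e(u)=0$, inequality (1) shows that $u(y)$ satisfies the optimality condition (5). Hence $u(y)=u^\circ$.

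(ii) Let $g$ be as in the proof of Theorem 2. By (12) and Theorem 1, $g(\bar y^k)\to0$. This quantity is a sum of non-negative terms, one of which is $\frac12|\bar\sigma^k-\sigma^\circ|_D^2$. For each agent, another is $\delta_{l,i}/L$ times its largest gain from leaving $x_{l,i}^\circ$ at the fixed price $C\bar\sigma^k+K\bar\lambda^k$.

These gains therefore vanish, and $\bar\sigma^k\to\sigma^\circ$. By compactness, the gains at the price $C\sigma^\circ+K\bar\lambda^k$ vanish as well. Including the agent's effect on the aggregate changes the cost of a deviation $x'$ by $\frac{\delta_{l,i}}L(x'-x_{l,i}^\circ)^TCx'$, whose absolute value is at most $2R^2\|C\|\delta_{l,i}/L$. ∎
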